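\documentclass[letterpaper,11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{{\bf A short proof that evolutionary stability implies\\ asymptotic stability under multiplicative weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Avramopoulos (2016) says that an {\em evolutionarily stable state} of a population game is asymptotically stable under the {\em discrete-time replicator dynamic}, for a suitable {\em step size rule}. We prove it in a few lines from the bounds $t/(1+t) \leq \ln(1+t) \leq t$: if the step size is half the payoff advantage of the stable state, then the relative entropy falls by at least the square of the step size. The proof covers any number of populations, arbitrary continuous payoffs, and states on the boundary. The same estimate shows that the step sizes $1/k$ work too, and it yields a rule that sees only the current state and its payoffs, so the target need not be known.
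\end{abstract}

\section{Introduction}

A multiplicative weights algorithm repeatedly shifts mass toward the options that have just paid well. In online learning, its regret is bounded by following the relative entropy to a fixed benchmark. In each round this quantity falls by the step size times the benchmark's advantage, up to an error quadratic in the step size \citep{FS,AHK}. An evolutionarily stable state is a benchmark whose advantage is positive at all nearby states. Is anything more needed to show that it attracts them?

In this paper, we show that only compactness is needed. The outcome is a short proof of the main result of \citet[Theorem 4]{A16}.

\subsection{Evolutionary stability and evolutionary dynamics}

\citet{MSP} call a behavior evolutionarily stable if rare mutants cannot invade it. We work with the formulation of \citet{HSS}: if $F(X)$ is the vector of payoffs at state $X$, then $X^*$ is an {\em evolutionarily stable state} (ESS) when its {\em advantage}
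\begin{align*}
g(X) = (X^* - X) \cdot F(X)
\end{align*}
is positive at all $X \neq X^*$ near $X^*$. Under the continuous-time replicator dynamic of \citet{TJ}, the relative entropy $V(X)$ between $X^*$ and $X$ has derivative $-g(X)$, and asymptotic stability follows. In discrete time, the mass on each strategy is multiplied by $1 + \alpha \cdot (\mbox{payoff})$ and then normalized. Such a step can overshoot, so the step size $\alpha$ has to be controlled.

\subsection{Our results}

The theorem in question asserts that, for every ESS, some step size rule makes it asymptotically stable. The original argument passes through the Kantorovich inequality, a power series expansion, an expansion of the Kantorovich ratio, two lemmas on better responses, and a line search. We replace all of these by one estimate (Lemma \ref{step}): a step of size $\alpha$ changes $V$ by at most $-\alpha g + \alpha^2/(1+\alpha)$. The choice $\alpha = g/2$ lowers $V$ by at least $g^2/4$, and this proves the theorem (Theorem \ref{main}).

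Although it is not part of the formal statement, \citet{A16} also asks that the rule should not refer to $X^*$. The same estimate gives this. For $\alpha = 1/k$ its error term is exactly $1/k - 1/(k+1)$, so $V + 1/k$ is a Lyapunov function (Theorem \ref{harmonic}). The counter $k$ can moreover be read off the state, which gives a single rule, depending only on $X$ and $F(X)$, that serves every ESS (Corollary \ref{oblivious}). The line search proposed for this purpose in the original paper does not terminate in single-population games, as we explain in Section \ref{discussion}.

\subsection{Other related work}

Our ingredients are classical, and our contribution is to show that so few of them suffice. The Lyapunov function goes back, in product form, to \citet{HSS}. Lemma \ref{step} is a multi-population form of the usual one-round estimate for linear multiplicative weights \citep{CMS,AHK}. Taking the step proportional to a gap is the idea of \citet{Polyak}; see \citet{MP} for its use with the relative entropy. Adding the remaining errors to a Lyapunov function is a standard device of stochastic approximation \citep{RS}.

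The closest later results concern the exponential update (Hedge) and its generalizations. \citet[Lemma 5]{A16b} uses a convexity lemma for the relative entropy, as a function of the step size, to obtain at each state a threshold below which the entropy falls. \citet[Theorem 9]{A18} proves convergence of Hedge to a global ESS with vanishing, nonsummable steps. \citet{MZ} and \citet{HLMS} prove local attraction under dual averaging, by combining an energy inequality for the Fenchel coupling with arguments that keep the orbit near the target and force it to approach. Those works treat dynamics that we do not, and Theorem \ref{harmonic} is in their spirit. Our proofs need neither a convexity lemma nor convex duality, and in Theorem \ref{main} stability and convergence are read from the same line.

\citet{HS} give a very short argument that the relative entropy falls at a fixed step size. It applies Jensen's inequality in the wrong direction, and its conclusion fails in rock-paper-scissors games (see \citet{Weissing} or Proposition \ref{impossible} below).

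\subsection{Overview of the rest of the paper}

Section \ref{preliminaries} fixes the setting. Sections \ref{lemmas} and \ref{proof} prove the theorem, and Section \ref{independent} removes the dependence on the target. Section \ref{discussion}, on which nothing else depends, discusses other rules. Section \ref{conclusion} concludes.

\section{Preliminaries}
\label{preliminaries}

\subsection{Evolutionary stability}

There are $n$ populations. Population $i$ has mass $\omega_i > 0$ and a finite set $S_i$ of strategies. A {\em state} is a vector $X = (X_i^j)$ with $X_i^j \geq 0$ and $\sum_{j \in S_i} X_i^j = \omega_i$ for every $i$. The states form a compact convex set $\mathbb{X}$, and neighborhoods are taken relative to $\mathbb{X}$. A {\em population game} $(\mathbb{X}, F)$ assigns to strategy $j$ of population $i$ a continuous payoff $F_i^j(X)$. We write $\bar{F}_i(X) = X_i \cdot F_i(X)/\omega_i$ for the average payoff in population $i$.

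\begin{definition}
A state $X^*$ is an ESS if it has a neighborhood $O$ such that $g(X) = (X^* - X) \cdot F(X) > 0$ for all $X \in O \setminus \{X^*\}$.
\end{definition}

\subsection{Multiplicative weights}

A step of size $\alpha$ of the discrete-time replicator dynamic is the map $T_\alpha$ given by
\begin{align}
T_\alpha(X)_i^j = X_i^j \, \frac{1 + \alpha F_i^j(X)}{1 + \alpha \bar{F}_i(X)}. \label{dynamic}
\end{align}
A {\em step size rule} is a function $\alpha : \mathbb{X} \to (0, \infty)$, and it defines the map $T(X) = T_{\alpha(X)}(X)$. A fixed point $X^*$ of $T$ is {\em asymptotically stable} if, for every neighborhood $U$ of $X^*$, all orbits that start close enough to $X^*$ stay in $U$ and converge to $X^*$.

As in \citet{A16}, we normalize the game, assuming that
\begin{align*}
\textstyle \sum_i \omega_i = 1 \quad \mbox{and} \quad 0 \leq F_i^j \leq 1.
\end{align*}
Then $T_\alpha$ maps $\mathbb{X}$ into itself for all $\alpha \geq 0$. No generality is lost. Dividing all masses by their sum only rescales the states. If $|F_i^j| \leq M$, the payoffs $\tilde{F}_i^j = (F_i^j + M)/(2M)$ lie in $[0,1]$ and have the same evolutionarily stable states. For $\alpha = \tilde{\alpha}/(M(2 + \tilde{\alpha}))$ we have $1 + \alpha F_i^j = \frac{2}{2 + \tilde{\alpha}} (1 + \tilde{\alpha} \tilde{F}_i^j)$, so a step of size $\tilde{\alpha}$ for $\tilde{F}$ is exactly a step of size $\alpha$ for $F$.

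\subsection{Relative entropy}

Fix an ESS $X^*$ with its neighborhood $O$, and let
\begin{align*}
V(X) = \sum_{i,j} X_i^{*j} \ln \frac{X_i^{*j}}{X_i^j}, \qquad K_\epsilon = \{ X \in \mathbb{X} : V(X) \leq \epsilon \} \quad (\epsilon > 0),
\end{align*}
where the sum runs over the support of $X^*$. As a relative entropy between probability vectors, $V$ is a continuous function from $\mathbb{X}$ to $[0, \infty]$ that vanishes only at $X^*$. We use compactness in two ways.
\begin{itemize}
\item[(A)] The sets $K_\epsilon$ are compact neighborhoods of $X^*$. They are nested with intersection $\{X^*\}$, so every neighborhood of $X^*$ contains one of them.
\item[(B)] If $K_\epsilon \subseteq O$, a sequence in $K_\epsilon$ along which $g \to 0$ converges to $X^*$. Indeed, each of its limit points is a zero of $g$ in $O$.
\end{itemize}

\section{General population games}

\subsection{Some lemmas}
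\label{lemmas}

The first lemma is the familiar fact that an ESS is an equilibrium.

\begin{lemma}
\label{fixed}
$T_\alpha(X^*) = X^*$ for all $\alpha \geq 0$.
\end{lemma}

\begin{proof}
For every state $Y$ we have $(X^* - Y) \cdot F(X^*) = \lim_{t \downarrow 0} g(X^* + t(Y - X^*))/t \geq 0$. Thus every strategy used at $X^*$ earns the largest payoff in its population, which therefore equals $\bar{F}_i(X^*)$.
\end{proof}

The second lemma is the only estimate we need.

\begin{lemma}
\label{step}
If $V(X) < \infty$ and $\alpha \geq 0$, then
\begin{align*}
V(T_\alpha(X)) - V(X) \leq - \alpha g(X) + \frac{\alpha^2}{1 + \alpha}.
\end{align*}
\end{lemma}

\begin{proof}
For $0 \leq t \leq \alpha$ we have $t \geq \ln(1+t) \geq \frac{t}{1+t} = t - \frac{t^2}{1+t} \geq t - \frac{\alpha^2}{1+\alpha}$. Hence, with all payoffs evaluated at $X$,
\begin{align*}
V(T_\alpha(X)) - V(X) &= \sum_{i,j} X_i^{*j} \left( \ln(1 + \alpha \bar{F}_i) - \ln(1 + \alpha F_i^j) \right)\\
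&\leq \alpha \sum_{i,j} X_i^{*j} (\bar{F}_i - F_i^j) + \frac{\alpha^2}{1+\alpha}.
\end{align*}
The last sum equals $-g(X)$, because $\sum_j X_i^{*j} \bar{F}_i = \omega_i \bar{F}_i = X_i \cdot F_i$.
\end{proof}

\subsection{Evolutionary stability implies asymptotic stability}
\label{proof}

\begin{theorem}
\label{main}
Every ESS $X^*$ of a population game is asymptotically stable under \eqref{dynamic} for some step size rule. One such rule is $\alpha(X) = g(X)/2$ where $g(X) > 0$, and $\alpha(X) = 1$ elsewhere.
\end{theorem}

\begin{proof}
Given a neighborhood $U$ of $X^*$, choose $K_\epsilon \subseteq O \cap U$ by (A). For all $X \in K_\epsilon$,
\begin{align*}
V(T(X)) \leq V(X) - g(X)^2/4,
\end{align*}
by Lemma \ref{fixed} if $X = X^*$ and by Lemma \ref{step} otherwise. So an orbit that starts in $K_\epsilon$ stays there, and the values of $g^2$ along it sum to at most $4\epsilon$. Thus $g \to 0$ along the orbit, which converges to $X^*$ by (B).
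\end{proof}

This completes the proof of Theorem 4 of \citet{A16}. If $O = \mathbb{X}$, we may take $\epsilon$ as large as we please, so every interior orbit converges to $X^*$.

\subsection{Step size rules that are independent of the ESS}
\label{independent}

We now show that the step sizes $1, 1/2, 1/3, \ldots$ serve every ESS. Leaving some slack, call a sequence of states $(X(k))_{k \geq k_0}$, where $k_0 \geq 1$, a {\em harmonic orbit} if
\begin{align*}
X(k+1) = T_{\alpha_k}(X(k)) \quad \mbox{with} \quad \frac{1}{k+1} \leq \alpha_k \leq \frac{1}{k}.
\end{align*}

\begin{theorem}
\label{harmonic}
For every neighborhood $U$ of an ESS $X^*$ there is a neighborhood $\hat{U}$ of $X^*$ such that all harmonic orbits that start in $\hat{U}$ stay in $U$ and converge to $X^*$.
\end{theorem}

\begin{proof}
Choose $K_\epsilon \subseteq O \cap U$ and an integer $N \geq 2/\epsilon$. The maps $T_\alpha$, $0 \leq \alpha \leq 1$, fix $X^*$, and they are equicontinuous because $[0,1] \times \mathbb{X}$ is compact. So there is a neighborhood $\hat{U} \subseteq K_{\epsilon/2}$ from which the first $N$ steps of any harmonic orbit stay in $K_{\epsilon/2}$. Then $W_k = V(X(k)) + 1/k$ is at most $\epsilon$ at $k = k_0 + N$.

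Since $\alpha_k^2/(1 + \alpha_k) \leq 1/k - 1/(k+1)$, Lemma \ref{step} gives
\begin{align*}
W_{k+1} \leq W_k - \alpha_k \, g(X(k)).
\end{align*}
Whenever $W_k \leq \epsilon$, we have $X(k) \in K_\epsilon$ and so $g(X(k)) \geq 0$. By induction, from time $k_0 + N$ on, $W_k$ is nonincreasing, the orbit stays in $K_\epsilon$, and $\sum \alpha_k \, g(X(k)) \leq \epsilon$. As $\sum \alpha_k = \infty$, we have $g(X(k)) \to 0$ along a subsequence. By (B), $W_k \to 0$ along that subsequence, and hence along the whole monotone sequence. By (A), $X(k) \to X^*$.
\end{proof}

These step sizes depend on the round, whereas a rule was defined to be a function of the state. The slack lets us store the round in the state.

\begin{corollary}
\label{oblivious}
There is a step size rule, whose value at $X$ is determined by $X$ and the vector $F(X)$ alone, under which every ESS of every normalized population game is asymptotically stable.
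\end{corollary}

\begin{proof}
The sets $D_k = k\sqrt{2} + \mathbb{Q}$, $k = 1, 2, \ldots$, are disjoint and dense in $\mathbb{R}$; fix an enumeration of each. Say that $X$ {\em shows time} $k$ if its squared Euclidean norm $\|X\|^2$ lies in $D_k$, and that it shows time $1$ if there is no such $k$.

Suppose $X$ shows time $k$. If every strategy in use earns its population's average, then all step sizes fix $X$, and we set $\alpha(X) = 1$. Otherwise, some coordinate $X_i^j (s + F_i^j)/(s + \bar{F}_i)$ of $T_{1/s}(X)$ has a real pole as a function of $s$. The rational function $s \mapsto \|T_{1/s}(X)\|^2$ is then unbounded, hence nonconstant, so it maps $[k, k+1]$ onto an interval of positive length. Take the first element of $D_{k+1}$ in that interval and its least preimage $s \in [k, k+1]$, and set $\alpha(X) = 1/s$. The next state shows time $k+1$.

Every orbit of this rule is thus a harmonic orbit, since step sizes are immaterial once a fixed point is reached. Theorem \ref{harmonic} applies.
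\end{proof}

\subsection{Discussion on other step size rules}
\label{discussion}

The rule of Corollary \ref{oblivious} is discontinuous, and in practice one would simply keep a counter. Discontinuity is, however, unavoidable for a rule that has no memory and sees only $X$ and $F(X)$. The reason is the outward spiral of the discrete dynamic in rock-paper-scissors, studied by \citet{Weissing}.

\begin{proposition}
\label{impossible}
Consider one population with three strategies. Let $a(X, v) > 0$ be continuous on the set of pairs in which $X$ is an interior state and $v \in [0,1]^3$ is not a constant vector. Then some game has an ESS that is not asymptotically stable under the rule $\alpha(X) = a(X, F(X))$.
\end{proposition}

\begin{proof}
Let $X^*$ be the barycenter. For $0 \leq t \leq 1/4$, with indices modulo $3$, put
\begin{align*}
v^j(X,t) = \tfrac{1}{2} + \tfrac{1}{4} (X^{j+1} - X^{j-1}) + t \left( \tfrac{1}{3} - X^j \right) \in [0,1].
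\end{align*}
Let $G$ be the set of pairs $(X,t)$ such that $X$ is interior, $t < 1/4$, the vector $v = v(X,t)$ is not constant, and the step from $X$ with payoffs $v$ and size $a(X,v)$ strictly increases $V$. This set is open in $\mathbb{X} \times [0, 1/4]$. It contains $(X, 0)$ for every interior $X \neq X^*$. Indeed, there $v$ is not constant and $X \cdot v = X^* \cdot v = 1/2$, so the increment $\ln(1 + \alpha/2) - \frac{1}{3} \sum_j \ln(1 + \alpha v^j)$ is positive by strict concavity.

Let $t(X)$ be half the distance from $(X,0)$ to the complement of $G$ in $\mathbb{X} \times [0, 1/4]$, and let $F(X) = v(X, t(X))$. This game is continuous and has $g(X) = t(X) \|X - X^*\|^2$, so $X^*$ is an ESS. But $(X, t(X)) \in G$ for every interior $X \neq X^*$, so $V$ increases along the orbit of each such state.
\end{proof}

Finally, we explain why we did not use the line search in the proof of Theorem 4 of \citet{A16}. Take one population. Let $u$ and $w$ be the least and greatest payoffs of the strategies in use at $X$, and let $\sigma^2$ be the variance of the payoffs under $X$. The search halves $\alpha$ until the Kantorovich ratio is less than $1 + \frac{\alpha}{1+\alpha} (T_\alpha(X) - X) \cdot F(X)$, that is, until
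\begin{align*}
1 + \frac{\alpha^2 (w - u)^2/4}{(1 + \alpha u)(1 + \alpha w)} < 1 + \frac{\alpha^2 \sigma^2}{(1 + \alpha \bar{F})(1 + \alpha)}.
\end{align*}
This never happens, because $\sigma^2 \leq (w-u)^2/4$, $u \leq \bar{F}$, and $w \leq 1$. Corollary \ref{oblivious} supplies the conclusion for which the search was intended, from the same information.

\section{Concluding remarks}
\label{conclusion}

Passing from continuous to discrete time costs at most $\alpha^2/(1+\alpha)$ in relative entropy per step. If the ESS is known, half of the first-order gain covers this cost. If it is not, the decrease of the step size from $1/k$ to $1/(k+1)$ covers it. In both cases the advantages of the individual populations enter only through their sum $g$, which is why many populations are no harder than one.

\end{document}
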